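# Finding frequent items over general update streams by a median of bit tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the main theorem of Ganguly, Singh and Shankar on $F_2$-based frequent items. The problem is to return every item with $f_x^2\ge\epsilon F_2$ and no item with $f_x^2<(\epsilon-\phi)F_2$. We obtain their space and time bounds whenever $\epsilon/\phi$ is bounded. For arbitrary $\phi<\epsilon$ we obtain them with $1/\phi$ replaced by $\epsilon/\phi^2$. A correction is unavoidable: for $\epsilon\le 1/2$, $\phi\le\epsilon/4$ and domain size at least $\epsilon/\phi^2$, every algorithm needs $\Omega(\epsilon/\phi^2)$ bits. Our algorithm differs from theirs. It decodes each of several hash tables into a sparse vector and takes the coordinate-wise median. It uses no dyadic tree, error-correcting code, verification sketch or separate estimator of $F_2$.

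## 1 Introduction

A monitor that compares two periods of network traffic sees a stream in which counts go both up and down and may end with either sign. It must name the items with large net counts, using little memory and without examining every possible item. Ganguly, Singh and Shankar [6] addressed this task with their algorithm CountSketch Dyadic. In this paper we show that its resource bounds follow from one lemma about a single hash table and one union bound.

*Data streaming model.* A stream is a sequence of updates $(x,v)$, where $x$ is one of $n$ items and $v\in\mathbb Z$. The frequency $f_x$ is the sum of the updates to $x$. We write $\|\cdot\|$ for the Euclidean norm, $F_2=\|f\|^2$ and $F_1=\sum_x|f_x|$.

*Conventions.* Logarithms are to base 2. We assume $f\neq0$ and $0<\delta\le1/2$. Space is the size of the summary in bits, including hash functions. In space bounds, $F_1$ stands for an upper bound, at least 2, that holds throughout the stream. Operations on counters and on $O(\log n)$-bit words, including finite field arithmetic, take unit time. Thus a $d$-wise independent hash function, given by a random polynomial over a field of characteristic two, is evaluated in time $O(d)$.

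*Problem definition.* Let $0<\phi<\epsilon<1$. The problem $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ is to output a set that contains every $x$ with $|f_x|\ge(\epsilon F_2)^{1/2}$ and no $x$ with $|f_x|<((\epsilon-\phi)F_2)^{1/2}$.

Assume $\phi n\ge4$ and put $\Lambda=\log(\phi n)$, so that $\log\frac{\phi n}{\log(\phi n)}=\Theta(\Lambda)$. Theorem 1 of [6] asserts that the problem is solved with probability $1-\delta$ within the following bounds.

$$
\begin{aligned}
\textit{Space}\quad & O\big(\tfrac1\phi\,\Lambda\,(\log\Lambda)(\log\tfrac1{\phi\delta})(\log F_1)\big)\\
\textit{Update Time}\quad & O\big(\Lambda\,(\log\log n)(\log\tfrac1{\phi\delta})\big)\\
\textit{Retrieval Time}\quad & O\big(\tfrac1\phi\,\Lambda\,(\log\Lambda)(\log\tfrac1{\phi\delta})\big)
\end{aligned}
\tag{1}
$$

*Contributions.* We treat this theorem as a statement about achievable resources, and do not reanalyze CountSketch Dyadic itself. **For unrestricted $\epsilon$ and $\phi$ the statement is false, whatever the algorithm** (Theorem 3). The analysis in [6] estimates frequencies to within about $(\phi F_2)^{1/2}$, but the two thresholds are only about $\phi(F_2/\epsilon)^{1/2}$ apart. These quantities are comparable only when $\epsilon/\phi$ is bounded. We prove the following (Theorem 2).

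- If $\epsilon/\phi$ is bounded by a constant, the assertion holds with exactly the bounds (1).
- For all $\phi<\epsilon$, the bounds (1) hold if the lower threshold is $(\epsilon F_2)^{1/2}-(\phi F_2)^{1/2}$.
- For all $\phi<\epsilon$, the original problem is solved with $\epsilon/\phi^2$ in place of $1/\phi$. In the range of Theorem 3, this space bound is optimal up to logarithmic factors.

In each case the factor $\log\log n$ disappears from the update time.

## 2 Review

### 2.1 Review: finding approximate frequent items

*Dyadic search.* The algorithm of [6] permutes the domain and descends a tree of intervals, with a CountSketch [4] at every level. Kane, Nelson, Porat and Woodruff [9, Theorem 1] combine the tree with moment estimation. For thresholds a constant factor apart, they obtain bounds of the same kind. Both proofs must control the search through all levels of the tree.

*Group testing.* Cormode and Muthukrishnan [5] hash items into buckets and read the name of a dominant item from counters indexed by bit positions. The algorithm CountSketch Linear of [6] protects each bit by averaging and majority voting. Gilbert, Li, Porat and Strauss [7] and Pagh [12, Section 4] protect the name with an efficiently decodable error-correcting code. Pagh's argument and that of [9] are the simplest earlier ones that we know.

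Group testing yields a list of candidates. These are then estimated with a CountSketch, as in the recent treatment of Bringmann, Fischer and Nakos [3], and compared with an estimate of $F_2$. The ExpanderSketch of Larsen, Nelson, Nguyen and Thorup [11] has better space bounds at failure probability $1/\mathrm{poly}(n)$, and a much longer proof.

### 2.2 Review: techniques used here

Our table combines the random signs of [1, 4] with the bit tests of [5]. Its hash function is one Feistel round, a device also used in [6]. The estimate of $F_2$ from a single table is that of [4, 13]. Khintchine's inequality with limited independence is standard and is used, for instance, in [9]. Making an item more dominant before reading its bits also occurs in [2].

The closest decoder is a single pass of Chaining Pursuit, by Gilbert, Strauss, Tropp and Vershynin [8]. It reads positions and values from the same bit tests and then takes medians, in an iterative $\ell_1$ algorithm with at least logarithmically many trials.

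The step we have not found in this literature is inequality (3) below. It bounds the *sum over all items* of the error probabilities of a decoded table, independently of $n$. This makes the median correct on the whole domain, so no verification is needed. A union bound in a similar spirit is used for sampling in [14, Section 2.1].

## 3 Algorithm Median Decode

The algorithm has an integer parameter $k$, with $1\le k\le n$, and aims at the additive error $\Delta=(F_2/k)^{1/2}$. Put

$$L=\max\{2,\lceil\log(n/k)\rceil\},\qquad t=\lceil\log(16(L+1))\rceil .$$

Let $B$ be the least power of two with $B\ge32tk$, and let $s$ be the least odd integer with $s\ge2\log(33k/\delta)$.

Since $B2^L\ge n$, we may split the binary name of an item as $x=(a,u)$, with $a\in\mathbb Z_B$ and $u=(x_1,\dots,x_L)\in\{-1,+1\}^L$. Unused pairs are treated as items of frequency zero. We also set $x_0=1$.

*One table.* Choose a pairwise independent function $\rho:\{-1,+1\}^L\to\mathbb Z_B$ and, independently of it, $2t$-wise independent signs $\xi_x\in\{-1,+1\}$. All values are uniformly distributed. Item $x=(a,u)$ goes to bucket

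$$h(x)=a+\rho(u)\bmod B .$$

Distinct items collide with probability $0$ if they share $u$, and with probability $1/B$ otherwise. An update $(x,v)$ adds $\xi_xx_jv$ to the counter $T[h(x)][j]$, for $j=0,\dots,L$. Thus

$$T[b][j]=\sum_{y:\,h(y)=b}\xi_y\,y_j\,f_y .$$

The table is decoded into a sparse vector $g$ as follows.

> **procedure** Decode($T$)
> 1. $g:=0$.
> 2. For each bucket $b\in\mathbb Z_B$:
>    - for $j=1,\dots,L$, set $u_j:=+1$ if $T[b][0]\cdot T[b][j]\ge0$, and $u_j:=-1$ otherwise;
>    - set $x:=(b-\rho(u),\,u)$ and $g_x:=\xi_x\,T[b][0]$.
> 3. Return $g$.

The item named by bucket $b$ satisfies $h(x)=b$, so different buckets name different items.

*The summary.* Keep $s$ independent tables, and at retrieval decode them into $g^{(1)},\dots,g^{(s)}$. Return the sparse vector $\hat f$ and the number $\hat r$ given by

$$\hat f_x=\operatorname{median}_i\ g^{(i)}_x,\qquad \hat r=\operatorname{median}_i\ \|g^{(i)}\| .$$

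### 3.1 Analysis

**Lemma 1.** *The vector $g$ decoded from one table has the following properties.*

*(a) For every $x$, $\ \Pr\{|g_x-f_x|>\Delta\}\le1/8$.*

*(b) $\mathsf E\|g\|^2=F_2$, and $\Pr\{\,|\,\|g\|-\|f\|\,|>\Delta\}\le1/8$.*

*Proof.* (a) Let $b=h(x)$, and write $T[b][j]=\xi_xx_jf_x+N_j$ for $j=0,\dots,L$.

Suppose first that $|N_j|\le\Delta$ for all $j$. If bucket $b$ names $x$, then $|g_x-f_x|=|N_0|\le\Delta$. This happens whenever $|f_x|>\Delta$, because then each $T[b][j]$ has the sign of $\xi_xx_jf_x$. In the remaining case, $g_x=0$ and $|f_x|\le\Delta$. So it suffices to show that $\max_j|N_j|>\Delta$ has probability at most $1/8$.

Let $V$ be the sum of $f_y^2$ over the items $y\ne x$ in bucket $b$. Then $\mathsf E V\le F_2/B\le\Delta^2/(32t)$. By Markov's inequality, $V\le\Delta^2/(2t)$ except with probability $1/16$. Fix any $\rho$ for which this holds. Over the choice of the signs, we have Khintchine's bound

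$$\mathsf E\,N_j^{2t}\le 1\cdot3\cdots(2t-1)\,V^t\le(tV)^t\le2^{-t}\Delta^{2t}.\tag{2}$$

For the first inequality, expand the power. A term has nonzero expectation only if its $2t$ factors can be matched in pairs belonging to the same item, and it is then nonnegative. There are $1\cdot3\cdots(2t-1)$ matchings, and the terms consistent with any one of them sum to $V^t$. The second inequality is the arithmetic–geometric mean inequality.

By (2) and Markov's inequality, $\Pr\{|N_j|>\Delta\}\le2^{-t}\le\frac1{16(L+1)}$. A union bound over $j$ adds $1/16$ to the failure probability, which proves (a).

(b) Different buckets name different items, so

$$\|g\|^2=\sum_bT[b][0]^2=F_2+2\sum_{x<y,\ h(x)=h(y)}\xi_x\xi_yf_xf_y .$$

The signs are 4-wise independent. Hence this has mean $F_2$ and variance at most $\frac4B\sum_{x<y}f_x^2f_y^2\le2F_2^2/B$. By Chebyshev's inequality, $|\,\|g\|^2-F_2|\le\Delta\|f\|$ except with probability $2k/B\le1/8$. Dividing by $\|g\|+\|f\|\ge\|f\|$ gives (b). □

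**Theorem 1.** *Let $1\le k\le n$. With probability at least $1-\delta$, algorithm Median Decode returns $\hat f$ and $\hat r$ such that*

$$\max_x|\hat f_x-f_x|\le(F_2/k)^{1/2}\qquad\text{and}\qquad|\hat r-\|f\|\,|\le(F_2/k)^{1/2}.$$

*With $L=\max\{2,\lceil\log(n/k)\rceil\}$, its worst-case characteristics are*

$$
\begin{aligned}
\textit{Space}\quad & O\big(kL(\log L)(\log\tfrac k\delta)(\log F_1)\big)\\
\textit{Update Time}\quad & O\big(L\log\tfrac k\delta\big)\\
\textit{Retrieval Time}\quad & O\big(kL(\log L)(\log\tfrac k\delta)\big).
\end{aligned}
$$

*Proof.* Suppose that each of $s$ independent estimates errs by more than $\Delta$ with probability $q\le1/8$. Their median can do so only if more than half of them do. This has probability at most

$$2^sq^{s/2}=4q\,(4q)^{s/2-1}\le8q\,2^{-s/2}.$$

The bound is proportional to $q$. For $q_x=\Pr\{|g_x-f_x|>\Delta\}$, Markov's inequality and Lemma 1(b) give

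$$\sum_xq_x\le\frac{\mathsf E\|g-f\|^2}{\Delta^2}\le\frac{2\,\mathsf E\|g\|^2+2F_2}{\Delta^2}=4k.\tag{3}$$

By Lemma 1, the median bound applies to every $\hat f_x$ and to $\hat r$. The total failure probability is therefore at most $8\,(4k+\frac18)\,2^{-s/2}\le\delta$.

For the resources, note that $t=O(\log L)$, $B=O(k\log L)$ and $s=O(\log\frac k\delta)$. There are $sB(L+1)$ counters, each of absolute value at most $F_1$. The hash functions take $O(t(L+\log B))=O(BL)$ bits per table. An update takes time $O(t+L)=O(L)$ per table.

Decoding all tables takes time $O(sBL)$. So does grouping the $sB$ reported values by item, using a radix sort with $L$ binary passes and one $B$-way pass. An item named by fewer than half of the tables has median zero. At most $2B$ items remain, and each of their medians takes time $O(s)$. □

**Theorem 2.** *Let $0<\phi<\epsilon<1$ and $\phi n\ge4$. Each of the following is achieved with probability at least $1-\delta$.*

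*(i) $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ is solved within the bounds of Theorem 1 for $k=\lceil64\epsilon/\phi^2\rceil$.*

*(ii) If $\epsilon\le c\phi$ for a constant $c$, then $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ is solved within the bounds (1).*

*(iii) For any ratio $\epsilon/\phi$, the bounds (1) suffice to return every $x$ with $|f_x|\ge(\epsilon F_2)^{1/2}$ and no $x$ with $|f_x|<(\epsilon F_2)^{1/2}-(\phi F_2)^{1/2}$.*

*In (ii) and (iii) the update time is $O(\Lambda\log\frac1{\phi\delta})$.*

*Proof.* Let $0\le\beta<\alpha\le1$, $\gamma=(\alpha+\beta)/2$ and $k\ge16/(\alpha-\beta)^2$. If $k>n$, store $f$ exactly, which is within the stated bounds. Otherwise run Median Decode and return the items with $|\hat f_x|\ge\gamma\hat r$.

Assume the conclusion of Theorem 1. Then $\hat r>0$, so only the support of $\hat f$ need be scanned. Moreover, $|\hat f_x|-\gamma\hat r$ differs from $|f_x|-\gamma\|f\|$ by at most $2\Delta\le\frac{\alpha-\beta}2\|f\|$. Hence $x$ is returned if $|f_x|\ge\alpha\|f\|$, and is not returned if $|f_x|<\beta\|f\|$.

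For (i), take $\alpha=\sqrt\epsilon$ and $\beta=\sqrt{\epsilon-\phi}$, so that $\alpha-\beta=\phi/(\alpha+\beta)\ge\phi/(2\sqrt\epsilon)$. Part (ii) uses the same choice. For (iii), take $\alpha=\sqrt\epsilon$, $\beta=\sqrt\epsilon-\sqrt\phi$ and $k=\lceil16/\phi\rceil$. In both (ii) and (iii) we have $1/\phi\le k=O(1/\phi)$, and hence $L\le\Lambda+1$. Substituting in Theorem 1 gives the bounds. □

The factor $\log L$ in (1) is what makes this proof possible. Spent on extra buckets, it makes all $L$ bit tests succeed together, so there are no errors for a code to correct. The constructions based on codes avoid this factor, and [11, 12] also bound the error in terms of the residual second moment. We do not claim to improve on those results.

## 4 A lower bound

This section shows that the correction to [6] is necessary. It plays no part in the proofs above.

We use the indexing bound of Kremer, Nisan and Ron [10]. Suppose Alice holds $z\in\{-1,+1\}^m$, Bob holds an index $i$, and Alice sends a single message from which Bob finds $z_i$ with probability at least $2/3$. Then the message must have $\Omega(m)$ bits, even with shared randomness.

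**Theorem 3.** *Let $\epsilon\le1/2$, $\phi\le\epsilon/4$ and $n\ge\epsilon/\phi^2$. Any one-pass algorithm that solves $\mathrm{ApproxFreq}_2(\epsilon,\phi)$ with probability at least $2/3$ uses $\Omega(\epsilon/\phi^2)$ bits, even on streams with $F_1\le2\epsilon/\phi^2$ throughout.*

*Proof.* Put $M=\lfloor\epsilon/\phi\rfloor\ge4$, $N=\lfloor M^2/\epsilon\rfloor$ and $m=N-M^2+1$. Then

$$\frac{\epsilon}{8\phi^2}\le\frac{M^2}{2\epsilon}\le m\le N\le\frac{\epsilon}{\phi^2}\le n .$$

Alice runs the algorithm on the updates $(y,z_y)$, for $y=1,\dots,m$, and sends its state to Bob. Bob appends the update $(i,M-1)$. At all times $F_1\le m+M\le2N$.

If $z_i=+1$, then $f_i=M$ and $F_2=N$. So $f_i^2\ge\epsilon F_2$, and $i$ must be returned.

If $z_i=-1$, then $f_i=M-2$ and $F_2=N-4M+4$. Now $\epsilon F_2>M^2-4\epsilon M\ge M^2-2M$, while $\phi F_2\le\phi M^2/\epsilon\le M$. Therefore

$$(\epsilon-\phi)F_2>M^2-3M\ge(M-2)^2=f_i^2,$$

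and $i$ must not be returned.

Bob thus learns $z_i$, so the state has $\Omega(m)$ bits. □

Take $\epsilon=1/2$, $\delta=1/3$ and $n=\phi^{-2}$, and let $\phi$ tend to zero through powers of two. On these streams, (1) would give $O(\phi^{-1}\log^4\frac1\phi)$ bits, whereas $\Omega(\phi^{-2})$ bits are necessary. The same example contradicts the unrestricted form of Theorem 2 of [6], on CountSketch Linear.

## 5 Conclusions

A coordinate-wise median of decoded hash tables estimates every frequency, and the norm of the frequency vector, in a single step. It attains the bounds of [6] when $\epsilon/\phi$ is bounded. For general parameters it attains them with $\epsilon/\phi^2$ in place of $1/\phi$, and Theorem 3 shows that this change cannot in general be avoided.
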